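# A Short Proof of the Convergence of the Categorical Distributional Policy Gradient Algorithm for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive reinforcement learning (RL) optimizes the tail of the cumulative cost, and distributional RL provides an estimate of that tail. Yu, Xiao, and Ying [1] combined the two in the categorical distributional policy gradient algorithm (CDPG). They showed that it reaches an $\epsilon$-stationary point of the Conditional Value-at-Risk (CVaR) in $\mathcal O(1/\epsilon)$ iterations under inexact policy evaluation. Their proof has to offset an error bound that grows exponentially along a trajectory. This paper gives a short, self-contained proof in the dual Lipschitz norm, where the same error decays geometrically. The proof yields explicit constants, works for every support size, and allows a number of evaluation rounds independent of the trajectory length. As in the original proof, the update direction is averaged over trajectories. We show that the guarantee is false without this averaging, and we give an $\mathcal O(1/\epsilon^2)$ guarantee for single-trajectory updates.

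## I. Introduction

In many sequential decision problems, rare large costs matter more than the average cost. A common objective is then the static CVaR [2] of the discounted cost of a Markov decision process (MDP), for which sample-based policy gradient methods were developed in [3], [4]. Distributional RL [5], [6] instead computes the law of the cost, usually on a grid of $N$ points. This leads to the problem

$$\min_{\theta\in\Theta}\ J(\theta):=\rho_{\rm CVaR}(\eta_\theta^s),\tag{1}$$

where $\eta^s_\theta$ is the categorical cost distribution of the policy $\pi_\theta$ from the initial state $s$.

Yu, Xiao, and Ying [1] proposed CDPG for (1). Their main result [1, Theorem 3] bounds its iteration complexity when each policy is evaluated with finitely many Bellman updates. Their proof, the only one we know, starts from the Cramér contraction of [6] and converts it to a bound on individual probability masses. It then allows each step of a trajectory $\tau$ to amplify the error by a factor of order $N$. To compensate, it takes a number of updates proportional to the length of $\tau$ and sums over all lengths, for $N$ sufficiently large [1, Lemmas 9–11].

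We observe that this part of the argument can be removed. The errors have total mass zero, and the algorithm only integrates them against a Lipschitz function. In the corresponding norm, each step of a trajectory *shrinks* them by the discount factor.

The tools are known. Rowland et al. [6, Section 4.1] note that the projected Bellman operator contracts in the 1-Wasserstein distance, although it need not do so for orders $p>1$. Zhang et al. [7] use Bellman operators on zero-mass signed measures with this norm for statistical estimation. Bourigault et al. [8] propagate categorical CVaR errors through interpolated shortfalls, for a fixed policy and a finite horizon. Our quantile-stability and descent steps follow [1]. What is new is the treatment of the gradient error of CDPG.

The paper makes three contributions.

- In Section III, we derive the categorical policy gradient formula, including differentiability, from one contraction inequality (Lemma 1 and Theorem 1).
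- In Section IV, we obtain the convergence theorem of [1] from the same inequality, under a weaker condition on the number of evaluation rounds (Theorem 2). One geometric series replaces the amplification analysis.
- In Section V, we show why the update must be averaged (Proposition 1) and what holds for a single trajectory (Corollary 1).

The proofs are in the appendices. They use no result of [1] or [6].

## II. Preliminaries

### A. Markov Decision Processes

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition kernel $P$, cost $C(x,a)$, and discount factor $\gamma\in[0,1)$. A trajectory of $\pi_\theta$ is $\tau=(s_0,a_0,c_0,s_1,\dots)$, with $c_n=C(s_n,a_n)$. It starts at $s_0=s$ unless stated otherwise.

The set $\Theta\subseteq\mathbb R^d$ is convex and contains the iterates, as the unconstrained descent argument of [1] also requires. The usual case is $\Theta=\mathbb R^d$. Derivatives are taken on an open set containing $\Theta$.

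### B. Conditional Value-at-Risk

Write $\langle\mu,f\rangle=\int f\,d\mu$. For a risk level $\alpha\in(0,1)$, let $\varphi_q(z)=(z-q)_+/\alpha$, which is $(1/\alpha)$-Lipschitz. For a boundedly supported probability measure $\mu$,

$$\rho_{\rm CVaR}(\mu)=\min_{q\in\mathbb R}\{q+\langle\mu,\varphi_q\rangle\}.\tag{2}$$

The minimum is attained at the quantile $q(\mu)=\min\{q:\mu((-\infty,q])\ge1-\alpha\}$ [2].

### C. Categorical Distributional Reinforcement Learning

Fix equally spaced points $z_1<\dots<z_N$ with $N\ge2$, and let $D=z_N-z_1$. Let $\mathcal P_N$ be the set of probability measures on this grid.

The projection $\Pi_{\mathcal C}$ is linear. For $y\in[z_1,z_N]$, it splits $\delta_y$ between the two neighboring grid points so that the mean remains $y$. For other $y$, it moves $\delta_y$ to the nearest endpoint. With $b_c(z)=c+\gamma z$ and $\#$ denoting pushforward, set

$$K_c:=\Pi_{\mathcal C}(b_c)_\#.$$

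This linear operator preserves positivity and total mass.

For $\eta\in\mathcal P_N^{\mathcal S\times\mathcal A}$, write $\eta^x=\sum_a\pi_\theta(a|x)\eta^{(x,a)}$. The projected Bellman operator is

$$(\Pi_{\mathcal C}\mathcal T^{\pi_\theta}\eta)^{(x,a)}=\sum_{x'}P(x'|x,a)\,K_{C(x,a)}\eta^{x'}.\tag{3}$$

**Definition 1 (Dual Lipschitz Norm).** For a signed measure $\nu$ with bounded support and total mass zero, let

$$\|\nu\|:=\sup\{\langle\nu,f\rangle:\ f:\mathbb R\to\mathbb R\text{ is 1-Lipschitz}\}.\tag{4}$$

Any two probability measures on $[z_1,z_N]$ are within distance $D$. If the $\mu_a$ are such measures and $\sum_aw_a=0$, it follows that

$$\Big\|\sum_aw_a\mu_a\Big\|=\Big\|\sum_aw_a(\mu_a-\delta_{z_1})\Big\|\le D\sum_a|w_a|.\tag{5}$$

**Lemma 1 (Contraction).**

(a) For every zero-mass signed measure $\nu$ on the grid, $\|K_c\nu\|\le\gamma\|\nu\|$.

(b) The operator (3) has a unique fixed point $\eta_\theta\in\mathcal P_N^{\mathcal S\times\mathcal A}$. From any starting point in this set, its $k$-th iterate $\eta_{\theta,k}$ satisfies $\|\eta_{\theta,k}^{(x,a)}-\eta_\theta^{(x,a)}\|\le D\gamma^k$ for all $(x,a)$.

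This fixed point defines $J$ in (1). We write $J^*=\inf_\Theta J\ge z_1$.

## III. The Distributional Policy Gradient Formula

This section computes the derivative of $\eta^s_\theta$. We use the standing regularity assumption of [1].

**Assumption 1.** The policy is continuously differentiable in $\theta$, and there is $G>0$ with $\sum_a\|\nabla\pi_\theta(a|x)\|_2\le G$ for all $x$ and $\theta$.

Along a trajectory, let $B_0=I$ and $B_n=K_{c_0}\cdots K_{c_{n-1}}$. By Lemma 1(a), $B_n$ has norm at most $\gamma^n$ on zero-mass measures. The following formula is [1, Theorem 2].

**Theorem 1 (Categorical Policy Gradient).** Under Assumption 1, the map $\theta\mapsto\eta^s_\theta$ is differentiable, and

$$\nabla\eta_\theta^s=\mathbb E_\tau\sum_{n\ge0}B_n\,g(s_n),\qquad g(x):=\sum_a\nabla\pi_\theta(a|x)\,\eta_\theta^{(x,a)}.\tag{6}$$

**Remark 1.** Lemma 1(a) is immediate for $(b_c)_\#$ in place of $K_c$, for all measures in Definition 1. Our proof therefore also applies to the unprojected cost distributions, with $[z_1,z_N]$ containing their supports. It gives the formula of [1, Theorem 1] with both sides integrated against any Lipschitz function. In that case $B_n$ is the pushforward under $z\mapsto\sum_{i<n}\gamma^ic_i+\gamma^nz$.

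## IV. Convergence of the Categorical Distributional Policy Gradient Algorithm

We recall the algorithm in Section IV-A and state its guarantee in Section IV-B.

### A. The CDPG Update

As in [1], trajectories almost surely reach a cost-free absorbing state, at a time denoted by $|\tau|$. We need no bound on $\mathbb E|\tau|$. At the absorbing state, (3) shows that $\eta_\theta^{(x,a)}$ does not depend on $a$. Hence $g$ vanishes there, and the sum in (6) stops at $n=|\tau|$.

Given $\theta$ and $\tau$, CDPG performs two steps.

- **Policy evaluation.** Compute $\eta_{\theta,k}$ by $k=k(\tau)$ applications of (3), from any initialization. Set $\tilde q=q(\eta^s_{\theta,k})$.
- **Policy improvement.** With $g_k(x)=\sum_a\nabla\pi_\theta(a|x)\,\eta_{\theta,k}^{(x,a)}$, form the direction

$$h(\theta,\tau)=\sum_{n=0}^{|\tau|}\langle B_n\,g_k(s_n),\varphi_{\tilde q}\rangle\in\mathbb R^d.\tag{7}$$

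For a stepsize $\delta$, the update is

$$\theta_{t+1}=\theta_t-\delta\,\bar h(\theta_t),\qquad\bar h(\theta):=\mathbb E_\tau\,h(\theta,\tau).\tag{8}$$

**Remark 2.** The pseudocode in [1, Algorithm 2] draws one trajectory per iteration. The convergence proof there concerns (8), since [1, Lemmas 10 and 11] define the direction through the expectation over $\tau$. Section V shows that the theorem has to be read in this way.

### B. Finite-Time Guarantee under Inexact Policy Evaluation

Let $p_j(\theta)=\eta^s_\theta(\{z_j\})$ and $F_j=p_1+\dots+p_j$, with $F_0=0$. The next two assumptions come from [1].

**Assumption 2.** Each $p_j$ is twice differentiable, and the spectral norm of $\nabla^2p_j$ is at most $C_P$ on $\Theta$.

**Assumption 3.** There is $\epsilon_\alpha>0$ such that every $\theta\in\Theta$ has an index $j\in\{1,\dots,N\}$ with

$$F_{j-1}(\theta)+\epsilon_\alpha\le1-\alpha\le F_j(\theta)-\epsilon_\alpha.$$

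In [1], the Hessian bound is stated in the $\infty$-norm. The induced $\infty$-norm dominates the spectral norm of a symmetric matrix, and an entrywise bound costs a factor $d$. We do not need the bound on $\nabla p_j$ that is also assumed there.

**Lemma 2 (Quantile Stability and Smoothness).** Suppose Assumptions 1–3 hold. Let $\theta\in\Theta$ and $q=q(\eta^s_\theta)$.

(a) If $\mu\in\mathcal P_N$ and $\|\mu-\eta_\theta^s\|<\epsilon_\alpha D/(N-1)$, then $q(\mu)=q$.

(b) The gradient of $J$ is $(NDC_P/\alpha)$-Lipschitz on $\Theta$, and

$$\nabla J(\theta)=\langle\nabla\eta^s_\theta,\varphi_q\rangle.\tag{9}$$

From now on, $\beta>0$ is any Lipschitz constant of $\nabla J$, such as the value $NDC_P/\alpha$ used in [1]. We also set

$$M:=\frac{GD}{\alpha(1-\gamma)}.$$

**Theorem 2 (Convergence of CDPG).** Suppose Assumptions 1–3 hold, and run (8) with $\delta=1/\beta$. If $k(\tau)\ge k_0$ for all $\tau$ and $(N-1)\gamma^{k_0}<\epsilon_\alpha$, then for every $T\ge1$,

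$$\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|_2^2\le\frac{2\beta(J(\theta_1)-J^*)}{T}+M^2\gamma^{2k_0}.\tag{10}$$

In particular, let $k(\tau)=\lceil\kappa N(|\tau|+1)\rceil$ and $\epsilon>0$. Then $\min_{t\le T}\|\nabla J(\theta_t)\|_2^2\le\epsilon$ whenever

$$T\ge\frac{4\beta(J(\theta_1)-J^*)}{\epsilon},\qquad
\kappa>\max\left\{\frac{2\log(C_3N^{3/2}\epsilon^{-1/2})}{N\log(1/\gamma)},\ \frac{\log(C_1N\epsilon_\alpha^{-2})}{N\log(1/\gamma)}\right\},\tag{11}$$

where $C_1=1$ and $C_3=\sqrt2\,M$. For $\gamma=0$, the condition on $\kappa$ reads $\kappa>0$.

The second assertion is [1, Theorem 3], with explicit constants. The first is stronger. With the same $T$, it permits any fixed number of evaluation rounds

$$k>\frac{\log\max\{(N-1)/\epsilon_\alpha,\ M\sqrt{2/\epsilon}\}}{\log(1/\gamma)},$$

however long the trajectories are.

## V. Single-Trajectory Updates

This section is not needed for Theorem 2. It concerns the *sampled update* $\theta_{t+1}=\theta_t-\delta h(\theta_t,\tau_t)$, where $\tau_t$ is a fresh trajectory of $\pi_{\theta_t}$.

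**Proposition 1 (Averaging Is Needed).** There are an instance satisfying Assumptions 1–3, an $\epsilon>0$, and a $T$ satisfying (11) with $\beta=NDC_P/\alpha$ for which the following holds. For every $\kappa>0$, the sampled update with $\delta=1/\beta$ gives $\min_{t\le T}\|\nabla J(\theta_t)\|_2^2=2\epsilon$ with probability at least $0.84$.

The guarantee therefore fails for the sampled update, even in expectation. A smaller stepsize restores convergence, by the standard stochastic gradient argument [9].

**Corollary 1.** Suppose Assumptions 1–3 hold. Let $k(\tau)\ge k_0$ for all $\tau$, where $(N-1)\gamma^{k_0}<\epsilon_\alpha$ and $M^2\gamma^{2k_0}\le\epsilon/2$. The sampled update with $\delta=\epsilon/(4\beta M^2)$ satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|_2^2\le\epsilon\qquad\text{whenever}\qquad T\ge\frac{32\beta M^2(J(\theta_1)-J^*)}{\epsilon^2}.$$

## VI. Conclusions

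The projected pushforward contracts zero-mass measures in the dual Lipschitz norm. This one fact gives the convergence of policy evaluation, the policy gradient formula, and a gradient error bound that is uniform over trajectories. The iteration complexity of CDPG then follows from the usual descent inequality. The argument relies on the linearity of the categorical projection, so quantile-based representations would need a further idea.

## Appendix I. The Contraction Property of the Operators

**Proof of Lemma 1.** (a) Let $f$ be 1-Lipschitz. Let $\bar f$ agree with $f$ on the grid, be affine between consecutive grid points, and be constant on $(-\infty,z_1]$ and on $[z_N,\infty)$. Its slopes are zero or difference quotients of $f$, so $\bar f$ is 1-Lipschitz and $\bar f\circ b_c$ is $\gamma$-Lipschitz. The definition of $\Pi_{\mathcal C}$ says that $\langle\Pi_{\mathcal C}\delta_y,f\rangle=\bar f(y)$. Hence

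$$\langle K_c\nu,f\rangle=\langle\nu,\bar f\circ b_c\rangle\le\gamma\|\nu\|.$$

(b) Each component of (3) is a convex combination of terms $K_c\eta^{(x',a')}$. By (a), the operator is a $\gamma$-contraction for the metric $\max_{x,a}\|\eta^{(x,a)}-\xi^{(x,a)}\|$. In this metric, $\mathcal P_N^{\mathcal S\times\mathcal A}$ is compact and has diameter at most $D$. Banach's fixed point theorem gives the claim. ∎

## Appendix II. Remaining Proofs

### A. Proof for Section III

**Proof of Theorem 1.** We unroll the Bellman equation as in [10] and [1], but for a difference of two policies, as in [11]. Fix $\theta$, let $\theta'=\theta+v$, and define the zero-mass measures

$$e(x)=\eta_{\theta'}^x-\eta_\theta^x,\qquad r(x)=\sum_a\big(\pi_{\theta'}-\pi_\theta\big)(a|x)\,\eta_{\theta'}^{(x,a)}.$$

Subtracting the two fixed point equations gives $e(x)=r(x)+\mathbb E[K_{c_0}e(s_1)\mid s_0=x]$, where the expectation is under $\pi_\theta$. After $m$ iterations of this identity, the remainder $\mathbb E[B_me(s_m)\mid s_0=x]$ has norm at most $D\gamma^m$. Therefore

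$$e(x)=\mathbb E\Big[\sum_{n\ge0}B_n\,r(s_n)\,\Big|\,s_0=x\Big].\tag{12}$$

The right side is a linear map of $r$, with norm at most $1/(1-\gamma)$ for $\max_x\|\cdot\|$.

By (5), $r=\mathcal O(\|v\|_2)$. Thus $e=\mathcal O(\|v\|_2)$, and (3) gives $\eta_{\theta'}^{(x,a)}-\eta_\theta^{(x,a)}=\mathcal O(\|v\|_2)$. Using (5) for the first sum below, we obtain

$$r(x)-v\cdot g(x)=\sum_a\big(\pi_{\theta'}-\pi_\theta-v\cdot\nabla\pi_\theta\big)(a|x)\,\eta_{\theta'}^{(x,a)}+\sum_a v\cdot\nabla\pi_\theta(a|x)\big(\eta_{\theta'}^{(x,a)}-\eta_\theta^{(x,a)}\big)=o(\|v\|_2).$$

Substituting this into (12) proves differentiability and (6). ∎

### B. Proofs for Section IV

**Proof of Lemma 2.** (a) On the grid, the indicator of $(-\infty,z_i]$ agrees with a function that is $(N-1)/D$-Lipschitz. So each cumulative mass of $\mu$ differs from the corresponding $F_i(\theta)$ by less than $\epsilon_\alpha$. By Assumption 3, both distribution functions first reach $1-\alpha$ at the same point $z_j$.

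(b) By Theorem 1, $\eta^s_{\theta'}$ is continuous in $\theta'$. By (a) and (2), for all $\theta'$ near $\theta$,

$$J(\theta')=q+\sum_jp_j(\theta')\varphi_q(z_j).$$

Differentiating once gives (9). Since $0\le\varphi_q(z_j)\le D/\alpha$, differentiating twice gives $\|\nabla^2J(\theta)\|_2\le NDC_P/\alpha$. This holds at every point of the convex set $\Theta$, which proves the Lipschitz bound. ∎

**Proof of Theorem 2.** *Gradient error.* Fix $\theta$, $\tau$, and a unit vector $u$, and put $k=k(\tau)$. Lemma 1(b) gives

$$\|\eta^s_{\theta,k}-\eta^s_\theta\|\le D\gamma^{k_0}<\epsilon_\alpha D/(N-1),$$

so $\tilde q=q:=q(\eta_\theta^s)$ by Lemma 2(a). Again by Lemma 1(b), the zero-mass measure

$$\nu(x):=u\cdot\big(g_k(x)-g(x)\big)=\sum_au\cdot\nabla\pi_\theta(a|x)\big(\eta_{\theta,k}^{(x,a)}-\eta_\theta^{(x,a)}\big)$$

has norm at most $GD\gamma^{k_0}$. Since $\varphi_q$ is $(1/\alpha)$-Lipschitz, Lemma 1(a) yields

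$$\Big|\sum_{n=0}^{|\tau|}\langle B_n\nu(s_n),\varphi_q\rangle\Big|\le\frac1\alpha\sum_{n\ge0}\gamma^n\,GD\gamma^{k_0}=M\gamma^{k_0}.$$

By (6), (7), and (9), the sum on the left has expectation $u\cdot(\bar h(\theta)-\nabla J(\theta))$. As $u$ is arbitrary,

$$\|\bar h(\theta)-\nabla J(\theta)\|_2\le M\gamma^{k_0}.\tag{13}$$

*Descent.* With $\bar h$ and $\nabla J$ evaluated at $\theta_t$, the $\beta$-smoothness of $J$ gives

$$2\beta\big(J(\theta_t)-J(\theta_{t+1})\big)\ge2\,\nabla J\cdot\bar h-\|\bar h\|_2^2=\|\nabla J\|_2^2-\|\bar h-\nabla J\|_2^2.$$

Summing over $t\le T$ and using (13) and $J(\theta_{T+1})\ge J^*$ proves (10).

Finally, assume (11) and take $k_0=\kappa N$. The two conditions on $\kappa$ give

$$M^2\gamma^{k_0}<\frac{\epsilon}{2N^3},\qquad N\gamma^{k_0}<\epsilon_\alpha^2.$$

Since $\epsilon_\alpha<1$, they imply $(N-1)\gamma^{k_0}<\epsilon_\alpha$ and $M^2\gamma^{2k_0}\le\epsilon/2$. So (10) applies, and each term on its right side is at most $\epsilon/2$. ∎

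### C. Proofs for Section V

**Proof of Proposition 1.** Take $\gamma=\alpha=1/2$, the grid $\{0,1\}$, $\mathcal A=\{0,1\}$, $\Theta=\mathbb R$, and $p=1/100$. There are three states: $s$, $x$, and the absorbing state.

- At $s$, both actions cost $0$. They lead to $x$ with probability $p$ and to absorption otherwise.
- At $x$, action $a$ costs $a$ and leads to absorption.

Let $\pi_\theta(1|x)=(1+\sin\theta)/2$, and let the policy be uniform at the other states.

The fixed point equals $\delta_0$ at the absorbing state, so $\eta_\theta^{(x,a)}=\delta_a$. Since $K_0\delta_0=\delta_0$ and $K_0\delta_1=(\delta_0+\delta_1)/2$, we get $p_2(\theta)=p(1+\sin\theta)/4$. Assumptions 1–3 hold with $G=1$, $C_P=p/4$, and $\epsilon_\alpha=(1-p)/2$. The quantile is $0$, so

$$J(\theta)=p(1+\sin\theta)/2,\qquad J^*=0,\qquad\beta=p.$$

For $\theta_1=0$ and $\epsilon=p^2/8$, condition (11) allows $T=16$. A trajectory that misses $x$ has $h=0$, whatever $k$ is. All sixteen trajectories miss $x$ with probability $(1-p)^{16}\ge0.84$. On that event, $\theta_t=0$ and $J'(\theta_t)^2=p^2/4=2\epsilon$ for all $t\le T$. ∎

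**Proof of Corollary 1.** By (5), $\|u\cdot g_k(x)\|\le GD$ for every unit vector $u$. Applying Lemma 1(a) to (7) gives $\|h(\theta,\tau)\|_2\le M$ for every $\tau$. By (13),

$$2\,\nabla J\cdot\bar h\ge\|\nabla J\|_2^2-\|\bar h-\nabla J\|_2^2\ge\|\nabla J\|_2^2-\epsilon/2.$$

Using smoothness and conditioning on the past, we obtain

$$\mathbb EJ(\theta_{t+1})\le\mathbb EJ(\theta_t)-\frac\delta2\Big(\mathbb E\|\nabla J(\theta_t)\|_2^2-\frac\epsilon2\Big)+\frac{\beta\delta^2M^2}{2}.$$

Summing over $t\le T$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|_2^2\le\frac{2(J(\theta_1)-J^*)}{\delta T}+\frac\epsilon2+\beta\delta M^2\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon4=\epsilon.\qquad∎$$
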